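# Tight Last-Iterate Rates for Leap-Free Dynamics in Two-Player Potential Games with Private Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Patris et al. showed that, in potential games with private convex constraints, some iterate of an independent gradient method is an $\epsilon$-Nash equilibrium after polynomially many steps. We ask whether convergent dynamics can give this guarantee for all later iterates. We study *leap-free* dynamics: in every round, at least one player's move would have cost her at most $\epsilon$ had her opponent stayed put. Small steps, better responses and turn-taking are all leap-free.

For each $m\ge4$ we construct a public $m\times m$ identical-interest game with one private, smooth, strictly feasible convex constraint per player. In the worst case, convergent leap-free dynamics must exchange $(c_0/(m^3\epsilon))^{(m-2)/2}$ bits before they can remain in $\epsilon$-equilibrium forever, where $c_0>0$ is an absolute constant and $\epsilon\le c_0/m^3$. The same bound holds for exact first-order queries to the constraints. For fixed $m$ the communication bound is tight: with one bit per round, the optimal leap-free last-iterate rate is $\Theta(t^{-2/(m-2)})$.

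## 1 Introduction

Agents who share a road or a network often have budgets that only they know. Patris, Stavroulakis, Kalogiannis, Zhang and Panageas [1] model this situation as a potential game in which each mixed strategy must satisfy private convex constraints. In their algorithm, IGD, each player runs gradient descent on a regularized Lagrangian. They prove that one of the first $O(1/\epsilon^6)$ iterates is an approximately feasible $O(\epsilon)$-Nash equilibrium.

Their theorem concerns *some* iterate, while their experiments evaluate the *final* one. The difference matters for independent players, since none of them can recognize the good iterate alone. One would like dynamics that keep converging and that, after polynomially many rounds, never leave the set of $\epsilon$-equilibria. We show that this improvement is impossible unless the players make *leaps*. A leap is a simultaneous move in which each player's part, made alone, would raise her cost by more than $\epsilon$.

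**Our contributions.** We consider two players with $m\ge4$ actions each and a public potential. The guarantees below must hold in all later rounds simultaneously, with probability $2/3$. Theorem 4.6 proves the following.

- For $\epsilon\le c_0/m^3$, convergent leap-free dynamics need $(c_0/(m^3\epsilon))^{(m-2)/2}$ bits of communication to settle in $\epsilon$-equilibrium, even with unlimited local computation. At $\epsilon=c_0/(4m^3)$ this is $2^{m-2}$. Merely finding an $\epsilon$-equilibrium takes $\tilde O(m/\epsilon)$ bits.
- The same lower bound holds for the number of exact first-order queries to the constraints, even for a centralized algorithm.
- For fixed $m$, a turn-taking dynamics with unlimited local computation matches the communication bound up to a constant factor.

The order $\epsilon^{-(m-2)/2}$ is the number of bits needed to describe a convex subset of the simplex to accuracy $\epsilon$. Thus leap-free last-iterate convergence costs as much communication as sending the entire private feasible set.

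**Technical overview.** Curved constraints let a fixed game encode the critical points of a function $f$ on $\mathbb R^{m-2}$, to which each player contributes a private summand. We place all critical points in one hidden well of width about $\sqrt\epsilon$. The slopes of the well contain no $\epsilon$-equilibrium, and they cannot be skipped without a leap. A dynamics that has settled must therefore have found the well already.

All other critical points are removed by a faint tilt that leads to the well. The difficulty is that the tilt must not reveal where it leads. Against queries, we route it through a thin corridor whose entrance cannot be located. Against communication, we split it between the players at a random scale. The well then encodes a set disjointness instance, and a comb of ridges keeps the remaining elements of the two sets from creating critical points.

**Related work.** Algorithms for constrained potential games and their Markov extensions [1, 2, 3] guarantee a selected iterate at a prescribed accuracy. Exponential lower bounds in potential games are known for particular algorithms, such as fictitious play [4] and follow the regularized leader [5]. In zero-sum games, Cai et al. [6, 7] separate last-iterate from best-iterate convergence for optimistic multiplicative weights, and Fiegel et al. [8] prove a polynomial slowdown for uncoupled last-iterate learning from bandit feedback. We know of no earlier exponential separation of the two notions in potential games that covers all small-step or all turn-taking dynamics.

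We model uncoupled dynamics by communication, following Hart and Mansour [9]. The closest lower bounds in that model are due to Babichenko, Dobzinski and Nisan [10] and Babichenko and Rubinstein [11]. They concern private payoffs and the task of finding an equilibrium. For a game of fixed size, the approximate version of that task takes only $\tilde O(1/\epsilon)$ bits.

Several ingredients have earlier sources. Sums of private functions appear in [10], and our game combines the imitation potential of [11] with Toland's duality [12]. Kornowski and Shamir [13] attach a hidden channel to an unlocatable point to prove lower bounds in nonsmooth optimization. Lemma 4.3 is a vector analogue of the discrepancy bound for greater-than [14, 15].

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** Let $\Delta$ be the simplex in $\mathbb R^m$, and put $d=m-2\ge2$. Norms are Euclidean unless stated otherwise, and $a_+=\max\{a,0\}$. For $h:\mathbb R^d\to\mathbb R$, let $\|h\|_*$ be the largest of $\sup|h|$, $\sup\|\nabla h\|$ and the Lipschitz constant of $\nabla h$.

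**Constrained potential games.** The players minimize costs with public potential $\Phi(x,y)=x^\top Ay$, where $A\in[-1,1]^{m\times m}$. Player $i$ has a continuous convex constraint $g_i$ and a nonempty feasible set $S_i=\{g_i\le0\}\cap\Delta$.

**Definition 2.1 (Approximate equilibrium).** A profile $(x,y)\in\Delta^2$ is an *$\epsilon$-equilibrium* if $g_1(x),g_2(y)\le\epsilon$ and
$$\Phi(x,y)\le\min\{\Phi(x',y),\Phi(x,y')\}+\epsilon\qquad\text{for all }x'\in S_1,\ y'\in S_2 .$$

The notion in [1] also protects against approximately feasible deviations, so our lower bounds apply to it. They hold under the following assumption.

**Assumption 2.2 (Regular constraints).** Each $g_i$ is convex and $1$-smooth, $|g_i|\le1$ on $\Delta$, and $\min_\Delta g_i\le-10^{-3}m^{-2}$.

### 2.2 Problem Statement

We use two models, and both allow randomization.

- In the *communication model*, each player knows her own constraint completely. The players share random coins and exchange bits, and each chooses her own strategy. The bits may encode realized actions, rounded gradients or arbitrary messages.
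- In the *oracle model*, one algorithm controls both players. A query returns the exact value and gradient of a constraint at a point. IGD works in this model.

**Definition 2.3 (Leap).** A move from $(x,y)$ to $(x',y')$ is an *$\epsilon$-leap* if
$$\min\{\Phi(x',y),\Phi(x,y')\}>\Phi(x,y)+\epsilon .$$

A move is not an $\epsilon$-leap if even one player stays put, plays a better response, or moves by at most $\epsilon$ in $\ell_1$. This covers turn-taking, projected gradient descent over the feasible sets with any step size, and IGD with a small enough step size.

**Definition 2.4 (Leap-free last-iterate rate).** Let $R$ be nonincreasing with $R(t)\to0$. A dynamics has *leap-free last-iterate rate $R$* if, for all regular constraints, the following holds with probability at least $2/3$. For every $t\ge1$, the profile of round $t$ is an $R(t)$-equilibrium, and the move out of it is not an $R(t)$-leap.

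Each round consists of play, followed by at most $b\ge1$ bits or queries. We seek the best possible $R$.

## 3 Constrained Games and Nonconvex Functions

We first reduce the question to a search problem and explain why its restrictions are needed. We then construct the hard game.

### 3.1 Refinable Equilibria

Call $(x,y)$ a *Lagrangian point* if, for some $\lambda_1,\lambda_2\ge0$, $x$ minimizes $\Phi(\cdot,y)+\lambda_1g_1$ over $\Delta$ and $y$ minimizes $\Phi(x,\cdot)+\lambda_2g_2$ over $\Delta$. Under Slater's condition, exact equilibria are Lagrangian points. So are the stationary points of the objective of IGD, $\Phi+\frac1{4\mu}\sum_i(g_i)_+^2$, for every $\mu>0$.

**Definition 3.1 (Refinable equilibrium).** An $\epsilon$-equilibrium is *refinable* if it begins an infinite sequence of $\epsilon$-equilibria that contains no $\epsilon$-leap and has a Lagrangian point among its limit points.

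Under Definition 2.4, all limit points are exact equilibria. Hence the profile of round $t$ is a refinable $\epsilon$-equilibrium for every $\epsilon\ge R(t)$. Definition 3.1 also covers dynamics that converge only for a fixed regularization parameter $\mu$.

### 3.2 Necessity of the Restrictions

The standard best-response argument shows that the problem is easy if we either drop convergence or allow leaps.

**Proposition 3.2.** For $\epsilon\le1$, turn-taking players can reach an $\epsilon$-equilibrium and stop there using $O(m\epsilon^{-1}\log(m/\epsilon))$ bits. If leaps are allowed, one bit per round gives last-iterate rate $O(m\log(mt)/t)$.

*Proof.* The players hold feasible strategies and announce them to $\ell_1$-accuracy $\epsilon/8$. In turn, each switches to her best response to the announcement if its apparent gain exceeds $\epsilon/2$. Apparent and true gains differ by at most $\epsilon/4$. So there are at most $8/\epsilon$ switches, and the final profile is an $\epsilon$-equilibrium. For the second claim, simulate this procedure by messages for $\epsilon=1,\frac12,\frac14,\dots$, and move simultaneously to each result. ∎

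### 3.3 The Hard Game

Let $\Sigma\subset\mathbb R^d\times\mathbb R$ be the simplex with apex $(0,-51)$ whose opposite facet is a regular simplex of inradius $22$, centered at $(0,49)$ in the hyperplane at height $49$. It has $m$ vertices and contains the cylinder
$$Z=\{(p,s):\|p\|\le11,\ -1\le s\le49\}.$$
Identify $\Delta$ with $\Sigma$ by the linear map sending pure actions to vertices, and write $x=(p,s_1)$ and $y=(q,s_2)$. With $\kappa=10^{-4}m^{-2}$, both players have cost
$$\Phi(x,y)=\kappa\,\bigl(s_1+s_2-\langle p,q\rangle\bigr).$$
Let $A_m$ be the matrix of this game.

Fix a multiple $N\ge16$ of $8$, and put
$$Q=[-N,N]^d,\qquad \delta=\frac1{N\sqrt d},\qquad \Gamma=5000\operatorname{dist}(\cdot,Q)^2 .$$
Player $i$ holds a function $f_i$ on $\mathbb R^d$ with $\|f_i\|_*\le100$. Define
$$F(q)=\tfrac12\|q\|^2-10^{-4}\delta^2f_1(q/\delta),$$
$$G(q)=\tfrac12\|q\|^2+\tfrac12\operatorname{dist}(q,\delta Q)^2+10^{-4}\delta^2f_2(q/\delta).$$
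With $F^*$ the convex conjugate of $F$, the constraints are
$$g_1(x)=\kappa\,(F^*(p)-s_1),\qquad g_2(y)=\kappa\,(G(q)-s_2).$$
We call $f=f_1+f_2+\Gamma$ the *landscape*, and $\xi=q/\delta$ the *position* of a profile. The position depends only on player 2's strategy.

**Lemma 3.3 (Embedding).** The entries of $A_m$ lie in $[-1,1]$, and the constraints are regular. If $\bar\epsilon:=10^7N\sqrt{m^3\epsilon}\le1$, then:

1. Every $\epsilon$-equilibrium has $\|\nabla f(\xi)\|\le\bar\epsilon$.
2. A move between $\epsilon$-equilibria that is not an $\epsilon$-leap changes $\xi$ by at most $\bar\epsilon$.
3. An $\epsilon$-equilibrium that is a Lagrangian point has $\nabla f(\xi)=0$.

The proof is in Appendix A. From now on, $0<\nu\le r\le1/100$ are the absolute constants chosen at the start of Appendix A.2.

**Definition 3.4 (Trap).** The landscape has a *trap* at $\xi^*$ if all its critical points lie in the open ball $B(\xi^*,r)$, and $\|\nabla f(\xi)\|\ge\nu$ whenever $r\le\|\xi-\xi^*\|\le2r$.

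**Lemma 3.5 (Refinable equilibria lie in the trap).** If $\bar\epsilon<\nu$ and $f$ has a trap at $\xi^*$, then every refinable $\epsilon$-equilibrium has its position in $B(\xi^*,r)$.

*Proof.* Take the sequence from Definition 3.1. Its Lagrangian limit point is an $\epsilon$-equilibrium, so its position is critical by Lemma 3.3. Hence some term of the sequence has its position in the ball. Whenever a term does, its predecessor is within $2r$ of $\xi^*$ and has $\|\nabla f\|<\nu$, so it also lies in the ball. Induct backwards. ∎

## 4 Main Result

We hide a trap near one of the *sites* $\mathcal C=\{8,16,\dots,N-8\}^d$. There are $n=(N/8-1)^d$ of them. In Sections 4.1 and 4.2 we assume $\bar\epsilon<\nu$. An algorithm *succeeds* if, in the game $A_m$ and for all regular constraints, it outputs a refinable $\epsilon$-equilibrium with probability at least $2/3$.

### 4.1 Lower Bound in the Oracle Model

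**Lemma 4.1 (Queries).** If an algorithm succeeds with at most $T\ge1$ queries, then $T+1\ge n/2$.

*Proof.* **The random instance.** Let $K=12T$, and let $D_0$ be the closed unit ball at the origin. For $k=1,\dots,T$, choose $D_k$ uniformly among $K$ disjoint closed balls in the interior of $D_{k-1}$. Choose a uniform site $c$. Let $B_c$ be the closed unit ball around $c$, and $B_c^+$ the open ball of radius $2$.

Since $d\ge2$, there are $K$ disjoint thin open tubes in $Q$, around parallel segments, that join the interior of $D_T$ to $B_c^+$. Choose one of them, $U$, uniformly.

Fact B.2 gives diffeomorphisms $\Psi_1,\dots,\Psi_{T+1}$ of $\mathbb R^d$ with the following properties.

- For $k\le T$, $\Psi_k$ depends only on $D_{k-1}$ and $D_k$, and has compact support in the interior of $D_{k-1}$. It maps $D_k$ by a homothety onto a concentric sub-ball of $D_{k-1}$.
- $\Psi_{T+1}$ has compact support in $\operatorname{int}D_T\cup U\cup B_c^+$. It maps $B_c$ by a homothety onto a concentric sub-ball of $D_T$.

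Put $h_0(\xi)=\|\xi\|^2/(1+\|\xi\|^2)$ and $h_k=h_0\circ\Psi_1\circ\dots\circ\Psi_k$. The only critical point of $h_{T+1}$ is $c$. On $B_c$ it is an increasing function of $\|\xi-c\|$, and outside $Q$ it equals $h_0$. Set
$$f_1=0,\qquad f_2(\xi)=-(1-\|\xi-c\|^2)_+^2+\eta\,h_{T+1}(\xi).$$
Here $\eta>0$ is one constant, small enough that $\|f_2\|_*\le100$ for each of the finitely many outcomes.

**There is a trap at $c$.** On $B_c$ both terms increase radially, so $\|\nabla f\|\ge4\varrho(1-\varrho^2)$ at distance $\varrho$ from $c$. This is positive for $0<\varrho<1$ and at least $\nu$ for $r\le\varrho\le2r$. On the rest of $Q$, including the boundary of $B_c$, we have $\nabla f=\eta\nabla h_{T+1}\ne0$. Outside $Q$, $\langle\nabla f(\xi),\xi\rangle>0$.

**The trap is hidden.** Fix the algorithm's coins. Consider an ideal run in which the $k$-th query is answered as though $f_2=\eta h_k$. Its $k$-th query depends only on $D_1,\dots,D_{k-1}$, so the position of that query lies in $D_k$ with probability at most $1/K$.

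The entire ideal run depends only on $D_1,\dots,D_T$. Each query therefore lies in $U$ with probability at most $1/K$. Each query, and also the output, lies in $B_c^+$ with probability at most $1/n$.

Near any point outside $D_k\cup U\cup B_c^+$, the function $f_2$ equals $\eta h_k$. So if none of these events occurs, the real run equals the ideal run, and it fails by Lemma 3.5. Thus $2/3\le2T/K+(T+1)/n$. ∎

### 4.2 Lower Bound in the Communication Model

Here neither player may know the site, so we make it the intersection of two private sets. Write $\xi=(z,v)\in\mathbb R^{d-1}\times\mathbb R$, let $u$ be the first coordinate of $z$, and write $c=(z_c,v_c)$. We use four functions:

- $\varphi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right;
- $\rho(\tau)$, equal to $\tau^2$ on $[0,1]$, to $2-(\tau-2)^2$ on $[1,3]$, to $(4-\tau)^2$ on $[3,4]$, and to $0$ elsewhere;
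- $\sigma(\tau)=\frac34\tau^2(1-\tau)^2$ on $[0,1]$, and $0$ elsewhere;
- $\beta(z)=(1-\|z\|^2)_+^2$.

The *comb* $W$ is a family of parallel ridges, and the *dent* $P_c$ lies on the side of one ridge:
$$W(\xi)=\varphi(u)\sum_{j\in\{8,16,\dots,N-8\}}\rho(v-j),\qquad P_c(\xi)=\beta(z-z_c)\,\sigma(v-v_c).$$
Direct differentiation gives $\|W\|_*\le20$. The dents have disjoint supports, and any sum of distinct dents has norm at most $3$. For $I,J\subseteq\mathcal C$, let
$$f_{I,J}=W-\sum_{c\in I}P_c-\sum_{c\in J}P_c+\Gamma .$$
A single dent leaves the side of the ridge monotone, while a double dent creates a well. The next two lemmas, proved in Appendix A, supply the tilt and hide it.

**Lemma 4.2 (Tilting the comb).** There are functions $h_c$ with $\|h_c\|_*<\infty$ and a number $\eta_0>0$, none depending on $I$ or $J$, with the following property. If $I\cap J=\{c\}$, $0<\eta\le\eta_0$ and $\|h-h_c\|_*\le r/4$, then $f_{I,J}+\eta h$ has a trap within distance $1/8$ of $c$.

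Let $\gamma,L>0$, and let $\mathbf e_c$ be a standard basis vector of $\mathbb R^{\mathcal C}$. Draw independently and uniformly $\alpha_1\in(\mathbb R/\mathbb Z)^{\mathcal C}$, $\ell\in[L,2L]$ and $\zeta\in[-1,1]^{\mathcal C}$. Let $\mathcal D_c$ be the law of $(\alpha_1,\alpha_2)$, where
$$\alpha_2=\alpha_1+e^{-\ell}(\mathbf e_c+\gamma\zeta)\pmod 1 .$$

**Lemma 4.3 (Hiding a direction).** For all sites $c,c'$ and all measurable $E_1,E_2$,
$$|\mathcal D_c(E_1\times E_2)-\mathcal D_{c'}(E_1\times E_2)|\le\frac4{L\sqrt\gamma}.$$

**Lemma 4.4 (Bits).** If a protocol succeeds with at most $B$ bits, then $B+\log_2n+3=\Omega(n)$, with an absolute implied constant.

*Proof.* Put $H=1+\sum_c\|h_c\|_*$ and $\gamma=r/(8H)$. For $\theta\in\mathbb R^{\mathcal C}$, let $h[\theta]=H^{-1}\sum_c\theta_ch_c$.

Suppose the players hold $(I,\alpha_1)$ and $(J,\alpha_2)$. Player $i$ represents $\alpha_i$ in $[0,1)^{\mathcal C}$ and rounds each coordinate down to a multiple of $\gamma e^{-2L}$, obtaining $\bar\alpha_i$. They run the protocol on the constraints built from
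$$f_1=-\sum_{c\in I}P_c-h[\bar\alpha_1],\qquad f_2=W-\sum_{c\in J}P_c+h[\bar\alpha_2].$$
These form a finite family, and always $\|f_i\|_*\le100$. Player 2 then *guesses* the site nearest to her output position.

Let $I\cap J=\{c\}$, and first draw $(\alpha_1,\alpha_2)$ from $\mathcal D_c$. Except with probability at most $2ne^{-L}$, no coordinate wraps around. In that case
$$\bar\alpha_2-\bar\alpha_1=e^{-\ell}(\mathbf e_c+\vartheta),\qquad\|\vartheta\|_\infty\le2\gamma .$$
The landscape is then $f_{I,J}+\eta h$, with $\eta=e^{-\ell}/H$ and $\|h-h_c\|_*\le2\gamma H=r/4$. For large $L$, Lemmas 4.2 and 3.5 show that the guess is $c$ with probability at least $2/3-2ne^{-L}$.

For fixed $I$, $J$ and coins, the event that the guess is $c$ is a disjoint union of at most $2^B$ rectangles in $(\alpha_1,\alpha_2)$, one for each transcript. Now fix a site $c'$ in advance and draw from $\mathcal D_{c'}$ instead. By Lemma 4.3, the probability changes by at most $2^{B+2}/(L\sqrt\gamma)$. We choose $L$ so large that it remains at least $1/2$.

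The players can sample $\mathcal D_{c'}$ with shared coins, without knowing $c$. They run the procedure twice and check whether either guess lies in both sets. This distinguishes $|I\cap J|=1$ from $I\cap J=\emptyset$ with error at most $1/4$, using at most $2(B+\log_2n+3)$ bits. Fact B.3 finishes the proof. ∎

### 4.3 A Matching Algorithm

Now let $A$ and the feasible sets be arbitrary, and measure distances in $\ell_1$. Moving one strategy by a distance $a$ changes $\Phi$ by at most $a$.

Put $\epsilon_k=2\cdot10^{-k}$. The players build public compact convex sets
$$\Delta=S_i^0\supseteq S_i^1\supseteq\dots\supseteq S_i$$
such that every point of $S_i^k$ is within $\epsilon_k$ of $S_i$. To build $S_i^{k+1}$, player $i$ names a convex set within Hausdorff distance $\epsilon_{k+1}/2$ of $S_i$. Its closed $\epsilon_{k+1}/2$-neighborhood is then intersected with $S_i^k$. By Fact B.4 this takes $O_m(\epsilon_k^{-d/2})$ bits. Write $S^k=S_1^k\times S_2^k$.

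A *walk of height $\tau$* is a finite sequence of profiles with $\Phi\le\tau$, in which at most one player moves at a time. Let $\pi$ replace each strategy by a fixed nearest point of its owner's true feasible set. Each player can apply her part of $\pi$ privately. All other choices below follow a fixed public rule.

> **Algorithm 1.** Let $w_0$ minimize $\Phi$ over $\Delta^2$. In stage $k=0,1,2,\dots$:
>
> 1. Keep playing $\pi(w_k)$ while building $S^{k+1}$, one bit per round.
> 2. Obtain $w_k'$ from $w_k$ by moving each strategy to a nearest point of $S_i^{k+1}$. Consider the endpoints of walks from $w_k'$ in $S^{k+1}$ of height $\Phi(w_k)+4\epsilon_k$. Choose one, $w_{k+1}$, whose potential is within $\epsilon_{k+1}$ of the infimum over these endpoints.
> 3. Take a shortest walk from $w_k$ to $w_{k+1}$ in $S^k$ of height $\Phi(w_k)+5\epsilon_k$. Play its image under $\pi$.

### 4.4 Analysis of Algorithm 1 and the Main Theorem

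**Lemma 4.5 (Accuracy and length of a stage).** Stage $k$ lasts $O_m(\epsilon_k^{-d/2})$ rounds, and every profile played in it is a feasible $8\epsilon_k$-equilibrium.

*Proof.* **Length.** There is a walk $(x_j,y_j)_j$ from $w_k$ to $w_{k+1}$ in $S^k$ of height $\Phi(w_k)+4\epsilon_k$, passing through $w_k'$. We shorten it.

By Fact B.4, some set $V\subseteq S_1^k$ of $O_m(\epsilon_k^{-d/2})$ points has its convex hull within $\epsilon_k$ of $S_1^k$. Label the index $j$ by a minimizer $a_j\in V$ of $\Phi(\cdot,y_j)$. Then $\Phi(a_j,y_j)\le\Phi(x_j,y_j)+\epsilon_k$. If $j'$ is the last index with the same label as $j$, take the shortcut
$$(x_j,y_j)\to(a_j,y_j)\to(a_j,y_{j'})\to(x_{j'},y_{j'}),$$
advance to index $j'+1$ if it exists, and repeat. No label is used twice. The new walk has at most $4|V|$ moves and height $\Phi(w_k)+5\epsilon_k$.

**Accuracy.** We maintain the following invariant: every walk from $w_k$ in $S^k$ of height $\Phi(w_k)+10\epsilon_k$ ends at potential at least $\Phi(w_k)-\epsilon_k$.

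It holds for $k=0$. Since $\Phi(w_{k+1})\le\Phi(w_k')+\epsilon_{k+1}$ and $\Phi(w_k')\le\Phi(w_k)+2\epsilon_k$, we have
$$\Phi(w_{k+1})+10\epsilon_{k+1}\le\Phi(w_k)+4\epsilon_k .$$
Hence every endpoint covered by the invariant for $k+1$ was a candidate in Step 2. The choice of $w_{k+1}$ proves the invariant.

Every profile played in stage $k$ ends a walk from $w_k$ in $S^k$ of height $\Phi(w_k)+7\epsilon_k$: go to $\pi(w_k)$ in two moves, and then follow the play. A profitable feasible deviation extends this walk. By the invariant, it gains at most $8\epsilon_k$. ∎

**Theorem 4.6 (Main Theorem).** There is an absolute constant $c_0>0$ such that the following hold for every $m\ge4$.

1. Let $0<\epsilon\le c_0/m^3$. In the game $A_m$ with regular constraints, finding a refinable $\epsilon$-equilibrium with probability $2/3$ requires, in the worst case, at least
$$\left(\frac{c_0}{m^3\epsilon}\right)^{(m-2)/2}$$
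bits in the communication model, and at least that many queries in the oracle model.
2. In the same game, every leap-free last-iterate rate of a dynamics using $b$ bits per round, or $b$ queries per round, satisfies $R(t)\ge c_0\,m^{-3}(bt)^{-2/(m-2)}$ for all $t\ge1$.
3. There is a constant $C_m$ such that, for every $A\in[-1,1]^{m\times m}$ and all nonempty closed convex feasible sets, Algorithm 1 plays a feasible $C_mt^{-2/(m-2)}$-equilibrium in every round $t$. It is deterministic, sends at most one bit per round, and moves at most one player per round.

*Proof.* (1) There is an absolute $c_1>0$ such that $N\le X:=\sqrt{c_1/(m^3\epsilon)}$ implies $\bar\epsilon<\nu$. Let $N$ be the largest multiple of $8$ that is at most $X$. Taking $c_0$ small makes $X$ exceed any prescribed absolute constant, and then $n\ge(X/32)^d$. Lemmas 4.1 and 4.4 give the lower bound $c_2n$ for an absolute $c_2\in(0,1]$. Since $d/2\ge1$, it suffices to also take $c_0\le c_1c_2/1024$.

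(2) Let $\epsilon=c_0m^{-3}(bt)^{-2/d}$. If $R(t)<\epsilon$, then round $t$ yields a refinable $\epsilon$-equilibrium after at most $b(t-1)$ bits or queries. Part 1 requires $bt$.

(3) By Lemma 4.5 and a geometric sum, a round $t$ in stage $k$ satisfies $t=O_m(\epsilon_k^{-d/2})$. Therefore $8\epsilon_k=O_m(t^{-2/d})$. ∎

## 5 Conclusions

The polynomial guarantee of [1] cannot be extended to all later iterates of a convergent leap-free dynamics, even for two players who know the game. With bounded communication per round, the best last-iterate exponent is exactly $2/(m-2)$ for every $m\ge4$.

Two limits of the result suggest further work. First, our tilts are extremely faint, so a dynamics that has not found the well may violate its guarantee only at a very late round. We do not know how early a violation can be forced. Second, we require accuracy in all later rounds simultaneously. The lower bound does not address the expected error of a single round.

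## A Omitted Proofs

### A.1 Proof of Lemma 3.3

**Regularity.** The terms of $F$ and $G$ that contain $f_i$ have $\|\cdot\|_*\le0.01$. So $F$ and $G$ are $\frac12$-strongly convex and $3$-smooth, and $|F^*(p)-\frac12\|p\|^2|\le0.01$. The cube $\delta Q$ contains $0$ and lies in the unit ball, which gives
$$\tfrac12\|q\|^2+\tfrac12(\|q\|-1)_+^2-0.01\le G(q)\le\|q\|^2+0.01,$$
$$\langle\nabla G(q),q\rangle\ge2\|q\|^2-1.01\|q\|.$$

On $\Sigma$ we have $\|p\|\le22d$ and $|s|\le51$, so $|\Phi|,|g_i|\le1$. The linear map $x\mapsto p$ has squared norm $(1+1/d)(22d)^2\le726d^2$. Each $g_i$ is therefore convex, with smoothness at most $3\kappa\cdot726d^2\le1$. At the point $(0,49)$ we have $g_i\le-48\kappa$.

**Best responses.** Put $a=\sqrt{\epsilon/\kappa}$. Then $a\le10^{-5}$ and $10^5a/\delta\le\bar\epsilon$.

At an $\epsilon$-equilibrium, $G(q)$ and $F^*(p)$ are at most $50$. Hence $\|q\|\le7.56$ and $\|p\|\le10.01$. The points $\bar p=\nabla F(q)$ and $\bar q=\nabla G^*(p)$ then satisfy $\|\bar p\|\le7.6$ and $\|\bar q\|\le5.51$. So both $(\bar p,F^*(\bar p))$ and $(\bar q,G(\bar q))$ lie in
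$$Z'=\{(p,s):\|p\|\le8,\ -0.1\le s\le31\}\subset Z,$$
and they are feasible deviations. Comparing with them gives
$$s_1-\langle p,q\rangle\le-F(q)+a^2,\qquad s_2-\langle p,q\rangle\le-G^*(p)+a^2. \tag{1}$$

Write $D_F(p,q)=F(q)+F^*(p)-\langle p,q\rangle\ge0$, and define $D_G$ in the same way. Approximate feasibility and (1) give
$$D_F(p,q),\,D_G(p,q)\le2a^2,\qquad |s_1-F^*(p)|,\,|s_2-G(q)|\le a^2. \tag{2}$$
By Fact B.1, $D_F(p,q)\le3a^2$ implies $\|p-\nabla F(q)\|\le5a$. The same holds for $G$.

**Part 1.** By (2), $\|\nabla G(q)-\nabla F(q)\|\le10a$. This difference equals $10^{-4}\delta\,\nabla f(\xi)$.

**Part 2.** Let the move end at $(x',y')$. If $\Phi(x',y)\le\Phi(x,y)+\epsilon$, then (1) and $g_1(x')\le\epsilon$ give $D_F(p',q)\le3a^2$. So $\nabla F(q)$ and $\nabla F(q')$ are both within $5a$ of $p'$.

Otherwise $\Phi(x,y')\le\Phi(x,y)+\epsilon$, and in the same way $D_G(p,q')\le3a^2$. So $\nabla G(q)$ and $\nabla G(q')$ are both within $5a$ of $p$. In either case, strong convexity gives $\|q-q'\|\le20a\le\delta\bar\epsilon$.

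**Part 3.** We have $\|p-\bar p\|\le5a$ and $\|q-\bar q\|\le10a$. Together with (2), this puts both strategies within $0.1$ of $Z'$, and hence in the interior of $\Sigma$. The gradient of each player's Lagrangian therefore vanishes. The derivatives in $s_1$ and $s_2$ give $\lambda_1=\lambda_2=1$. The remaining derivatives give $q=\nabla F^*(p)$ and $p=\nabla G(q)$. Thus $\nabla F(q)=\nabla G(q)$. ∎

### A.2 Proof of Lemma 4.2

**The well and the constants $r,\nu$.** Write $\tau=v-v_c$ and $f^0=f_{I,J}$. On the support of $P_c$,
$$f^0=\tau^2-2\beta\sigma(\tau),\qquad\partial_vf^0=\tau\,\psi_\beta(\tau),\qquad\psi_\beta(\tau):=2-3\beta(1-\tau)(1-2\tau),$$
where $\beta=\beta(z-z_c)$. The roots of $\psi_1$ are $\tau_*=(9-\sqrt{57})/12\approx0.121$ and $(9+\sqrt{57})/12\approx1.379$. So on $[0,1]$, $\psi_1$ has the sign of $\tau-\tau_*$, and $|\psi_1(\tau)|\ge2|\tau-\tau_*|$.

Let $\xi^*=(z_c,v_c+\tau_*)$. Near $\xi^*$, the function $f^0$ is the fixed polynomial $\tau^2-2(1-\varrho^2)^2\sigma(\tau)$ in $\varrho=\|z-z_c\|$ and $\tau$. This polynomial has a nondegenerate minimum at $(0,\tau_*)$. Hence there are absolute constants $0<\nu\le r\le1/100$ such that $\|\nabla f^0\|\ge2\nu$ for $r\le\|\xi-\xi^*\|\le2r$. For small $\eta$, this gives the gradient condition of Definition 3.4.

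**The tilt.** Take smooth nonnegative functions $\chi$ and $\omega$ that vanish outside $(-4,\frac32)$. We require $\chi=1$ on $[-3,1]$, $\omega'\ge0$ on $[-4,1]$, and $\omega'\ge7$ on $[-3,1]$.

Let $u_c\ge8$ be the first coordinate of $z_c$, and put $E(u)=(u+1)^2-(u-u_c)^2$. Choose $M\ge1$ so that $|\chi'(\tau)E(u)|\le M-1$ on $Q^+=[-N-1,N+1]^d$. On a neighborhood of $Q^+$, define
$$h_c=M(\tau+2)^2+\|z-z_c\|^2+(1-\chi(\tau))E(u)-M\varphi(u-1)\,\omega(\tau),$$
and cut this function off smoothly further out. On $Q^+$, differentiation gives:

| | Region | Property of $h_c$ |
|---|---|---|
| (a) | $\tau\notin(-4,\frac32)$ | $\partial_uh_c=2(u+1)$ and $\partial_vh_c=2M(\tau+2)$ |
| (b) | $\tau\in[-4,-3]$ | $\partial_vh_c\le-1$ |
| (c) | $\tau\in[0,\frac32]$, $u\le1$ | $\partial_vh_c\ge1$ |
| (d) | $\tau\in[-3,1]$ | $\langle\nabla_zh_c,z-z_c\rangle\ge2\lVert z-z_c\rVert^2$ |
| (e) | $\tau\in[-3,1]$, $u\ge2$ | $\partial_vh_c\le-1$ |

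For (d), note that $\varphi'(u-1)$ is nonnegative and is nonzero only when $u<2<u_c$.

**Two observations about critical points.** Let $\xi$ be a critical point of $f^0+\eta h$. Below, implied constants depend only on $N$ and $d$, and $\eta$ is sufficiently small. We have $\nabla f^0(\xi)=O(\eta)$.

First, $\xi\in Q^+$. Indeed, if $|\xi_i|>N$, then $|\partial_if^0|=10^4(|\xi_i|-N)$.

Second, suppose $\xi$ lies in the support of $P_{c'}$ with $c'\ne c$, and put $\tau'=v-v_{c'}$. This dent is subtracted at most once, so $\partial_vf^0\ge\tau'/2$. Hence $\tau'=O(\eta)$, and
$$\|\nabla_zP_{c'}(\xi)\|\le2\tau'^2=O(\eta^2). \tag{3}$$

**Regions without critical points.** In each case below, one partial derivative of $f^0+\eta h$ is nonzero.

1. *$\tau\notin(-4,\frac32)$ and $u\ge0$.* Here $\partial_uW,\partial_u\Gamma\ge0$, so $\partial_uf^0\ge-O(\eta^2)$ by (3). By (a), $\partial_uh\ge1$.
2. *$\tau\notin(-4,\frac32)$ and $u\le0$.* Here $\partial_vf^0=\partial_v\Gamma$ is zero or has the sign of $\tau$. By (a), $\partial_vh$ has the sign of $\tau$.
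3. *$\tau\in[-4,-3]$.* Here $\partial_vf^0=0$, and $\partial_vh<0$ by (b).
4. *$\tau\in[0,\frac32]$ and $u\le1$.* Here $\partial_vf^0\ge0$, and $\partial_vh>0$ by (c).
5. *$\tau\in[1,\frac32]$ and $u\ge1$.* Here $\partial_vf^0=\rho'(\tau)\ge1$.

**The remaining region.** Either $\tau\in[-3,0]$, or $\tau\in[0,1]$ and $u\ge1$. In both cases $\nabla_zW=0$. Moreover, $\nabla_z\Gamma$ and $-\nabla_zP_c$ have nonnegative inner product with $z-z_c$. By (3) and (d),
$$0=\langle\nabla_z(f^0+\eta h),z-z_c\rangle\ge\eta\,\|z-z_c\|\,\bigl(2\|z-z_c\|-r/4-O(\eta)\bigr).$$
So $\|z-z_c\|\le r/4$, and in particular $u\ge2$.

By (e), $\partial_vh<0$, so $0<\partial_vf^0=O(\eta)$. This forces $\tau>0$ and $0<\tau\psi_\beta(\tau)=O(\eta)$. Since $\beta\ge1-r^2/8$, we have $|\psi_\beta-\psi_1|\le3r^2/8$. Positivity of $\psi_\beta(\tau)$ therefore gives $\tau\ge0.1$. It follows that $\psi_\beta(\tau)=O(\eta)$, so $|\psi_1(\tau)|\le r^2$ and $|\tau-\tau_*|\le r^2/2$. Thus $\|\xi-\xi^*\|<r$. ∎

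### A.3 Proof of Lemma 4.3

For a fixed shift $\theta$, Parseval's identity gives
$$\Pr[\alpha_1\in E_1,\ \alpha_1+\theta\in E_2]=\sum_{k\in\mathbb Z^{\mathcal C}}\overline{\widehat{1_{E_1}}(k)}\;\widehat{1_{E_2}}(k)\,e^{2\pi i\langle k,\theta\rangle}.$$
By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $1$. It therefore suffices to compare $\mathbb E\,e^{2\pi i\langle k,\theta\rangle}$ under $c$ and $c'$ for each $k\ne0$.

Write $\operatorname{sinc}a=(\sin a)/a$. Conditioned on $\ell$, the expectation under $c$ is
$$\exp(2\pi ie^{-\ell}k_c)\prod_{j\in\mathcal C}\operatorname{sinc}(2\pi\gamma e^{-\ell}k_j).$$
Put $\varrho=e^{-\ell}\|k\|_\infty$. Replacing $c$ by $c'$ changes only the first factor, and by at most $\min\{4\pi\varrho,2\}$. The product has absolute value at most $\min\{1,1/(2\pi\gamma\varrho)\}$. Averaging over $\ell$ bounds the difference by
$$\frac1L\int_0^\infty\min\Bigl\{4\pi\varrho,\frac1{\pi\gamma\varrho}\Bigr\}\frac{d\varrho}{\varrho}=\frac4{L\sqrt\gamma}.\qquad∎$$

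## B Standard Background

**Fact B.1 (Conjugates).** If $F$ is $\frac12$-strongly convex and $3$-smooth on $\mathbb R^d$, then $F^*$ is $2$-smooth, $\nabla F^*=(\nabla F)^{-1}$, and
$$F(q)+F^*(p)-\langle p,q\rangle\ge\tfrac16\|p-\nabla F(q)\|^2 .$$

**Fact B.2 (Moving a ball).** Let $O\subseteq\mathbb R^d$ be open and connected, and let it contain a closed ball $B$ and a point $o$. There is a smooth diffeomorphism of $\mathbb R^d$, equal to the identity outside a compact subset of $O$, that maps $B$ by a homothety onto an arbitrarily small ball centered at $o$.

*Proof.* Join the center $c$ of $B$ to $o$ by a polygonal path in $O$. Take a smooth cutoff with compact support in $O$ that equals $1$ near $B$ and near the path. The flow of the cutoff times the field $c-\xi$ shrinks $B$ as much as desired. Flows of the cutoff times constant fields then translate the small ball along each edge. ∎

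**Fact B.3 (Unique disjointness [16, 17]).** Suppose two players hold $I,J\subseteq\{1,\dots,n\}$ with $|I\cap J|\le1$. Deciding whether $I\cap J$ is empty, with shared coins and error at most $1/3$, requires $\Omega(n)$ bits.

**Fact B.4 (Approximating convex sets [18, 19]).** Let $d\ge1$ and $0<\epsilon\le2$, and consider the nonempty compact convex subsets of a fixed bounded set in $\mathbb R^{d+1}$. They have an $\epsilon$-net of size $2^{O(\epsilon^{-d/2})}$ in the Hausdorff metric. Each of them is within Hausdorff distance $\epsilon$ of the convex hull of $O(\epsilon^{-d/2})$ of its own points. The constants depend only on $d$, the bounded set and the norm.
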